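# One sensitivity is enough: single-gradient predictive safety filters for piecewise affine systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flow of a continuous piecewise affine system can have many sensitivity matrices at one state. The existing predictive safety filter for such systems imposes a barrier inequality for each of them, and its safety theorem assumes that the resulting policy is locally Lipschitz. We ask what a filter can guarantee from a single inequality, with all ties broken arbitrarily. We consider compact state constraints given by finitely many smooth inequalities, with a terminal condition that holds on a neighborhood of the backup set. We first show that the predictive barrier is a difference of convex functions, compatibly with every tie-breaking. We then prove that moving from the backup input toward a continuous reference, until the single inequality first fails, makes every Krasovskii solution safe. Conversely, a memoryless single-inequality rule that passes feasible references is unsafe for some system and polyhedral barrier if it ever leaves the line through these two inputs. Finally, we give a filter with one stored vector that accepts arbitrary target inputs. For a discounted barrier, a small sampling period $\delta$ and a small measurement error $\epsilon$, its constraint violation is $O(\delta+\sqrt\epsilon)$ for all time. A polyhedral example shows that this order is sharp for the filter.

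## I. Introduction

### A. Background

A predictive safety filter (PSF) certifies a state by simulating a backup controller from it. Differentiating the prediction with respect to the state gives control barrier function (CBF) inequalities on the current input [2], [3].

He, Alan, Shi, van den Boom and De Schutter [1] extended this method to continuous piecewise affine (PWA) systems. When a prediction runs along a boundary between regions, its sensitivity becomes set-valued. Their *all-elements PSF* therefore enforces an inequality for every sensitivity, every constraint gradient and every prediction time. Their bound on the number of inequalities is exponential in the number of boundary episodes, and their invariance theorem assumes a locally Lipschitz filtered policy. To save computation, they also propose an explicit approximation, which searches only the segment between the backup input and the reference input.

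An ordinary simulation resolves each tie in some way and returns one gradient. Is that gradient enough? Known counterexamples suggest that it is not [1], [9], [10]. We show that the answer depends on how the filter corrects the input. The restriction to a segment, which [1] introduces for speed, is what makes one gradient sufficient.

### B. Contributions

The positive results hold for continuous PWA systems under Assumption 1 below.

1. The predictive CBF is a difference of two convex functions with an explicit Lipschitz constant. Every gradient obtained by tie-breaking is a difference of their subgradients (Theorem 1). No invertibility assumption on the sensitivities is needed.

2. For a continuous reference, the segment filter with **one scalar barrier inequality** makes every Krasovskii solution safe (Theorem 2). The policy may be discontinuous and the system may be control-non-affine.

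3. The segment filter is optimal. Among memoryless single-inequality rules that pass feasible references and are safe for our whole class of barriers, it is the unique one closest to the reference (Theorem 3).

4. For a discounted barrier, a sampled filter with one stored vector handles arbitrary targets and measurement errors, with an explicit violation bound that is uniform in time (Theorem 4). It leaves feasible, slowly varying targets unchanged. The order of the bound cannot be improved for this filter (Proposition 2).

Our constraint functions are minima of finitely many $C^2$ functions. This includes polytopes and ellipsoids, but is narrower than the Lipschitz class of [1]. Remark 2 shows that some restriction is necessary. The two lower bounds use unbounded polyhedral safe sets.

### C. Related work

**Predictive safety filters.** Interpolation between backup and reference inputs is used in [1] and, for smooth systems, in [4]. Both impose constraints along the whole horizon and rely on invariance theorems for Lipschitz policies. Cohen et al. [5] study continuity and finite reductions for infinitely many smooth constraints. Alan and De Schutter [6] obtain one constraint by smoothing the barrier. Blending based on barrier values needs no gradient [7], but it applies the backup on the boundary even when the reference is harmless. Our discount is borrowed from control barrier-value functions [16].

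**Non-smooth CBFs.** Quadratic programs that enforce only currently active constraints can be unsafe [9]. The usual remedy is to enforce all nearly active constraints [8], [10], [11], or all components [9]. Kamaldar [10] computes a single vertex of the Clarke gradient, but proves safety only when all nearly active constraints are enforced by a Lipschitz policy. A condition for Filippov solutions appears in [1, Section V]; it assumes that every Filippov velocity satisfies every inequality. Here the required inequality is derived from the construction of the filter.

**Non-smooth calculus.** The fact that all subgradients give the same derivative at almost every time along a curve underlies [12], [13]. Marx and Pauwels [14] proved such a chain rule for the sensitivities of non-smooth flows. For sampled control we need a quantitative estimate. It is a continuous-time counterpart of the composition rule for delta-convex maps [15].

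**Sampled-data safety.** Margins linear in the sampling period are known for smooth barriers [17]. Our scalar search resembles a reference governor [18]. The telescoping argument that bounds its variation is in the spirit of estimates for sweeping processes [19].

### D. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $s_+=\max\{s,0\}$. Gradients are row vectors.

## II. Preliminaries and problem statement

### A. System and predictive CBF

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m. \tag{1}$$
Here $f$ is continuous and PWA, with Lipschitz constants $L_x$ in $x$ and $L_u$ in $u$. The set $U$ is compact and convex, with diameter $\Delta$. The backup controller $\pi_{\rm b}$ is continuous and PWA, with Lipschitz constant $L_\pi$. Thus
$$f_{\rm b}(x):=f(x,\pi_{\rm b}(x))=D_ix+d_i\quad\text{for }x\in\mathcal R_i, \tag{2}$$
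where the $\mathcal R_i$ are finitely many closed, full-dimensional polyhedra with disjoint interiors that cover $\mathbb R^n$. Let $\phi(x,\tau)$ be the flow of $f_{\rm b}$, and put
$$L=\max_i\|D_i\|,\qquad L_1=L_x+L_uL_\pi .$$

The state constraint is $h_X\ge0$ and the backup set is $\{h_{\rm b}\ge0\}$. We take $h_X=\min_{g\in\mathcal G_X}g$ and $h_{\rm b}=\min_{g\in\mathcal G_{\rm b}}g$ for finite families of $C^2$ functions. Fix a horizon $T\ge0$, a gain $\gamma>0$ and a discount $\gamma_0\in[0,\gamma]$. Define
$$\alpha(s)=\max\{\gamma s,\gamma_0s\}, \tag{3}$$
$$h(x)=\min\Big\{\min_{\tau\in[0,T]}e^{\gamma_0\tau}h_X(\phi(x,\tau)),\ e^{\gamma_0T}h_{\rm b}(\phi(x,T))\Big\}. \tag{4}$$
For $\gamma_0=0$, this is the predictive CBF of [1]. For every $\gamma_0$, we have $h\le h_X$, and $\{h\ge0\}$ is the constrained reachable set of [1].

**Assumption 1.** There is $\theta>0$ such that:

(i) $\{h_X\ge-\theta\}$ is compact, and $\pi_{\rm b}$ maps it into $U$;

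(ii) on $\{h_{\rm b}\ge-\theta\}$, we have $h_{\rm b}<h_X$, and $\nabla g\,f_{\rm b}\ge-\alpha(h_{\rm b})$ for each $g\in\mathcal G_{\rm b}$ that attains the minimum.

For example, suppose $x^\top Px$ is a Lyapunov function for (2) with decay rate at least $\gamma_0$, and its unit sublevel set lies in $\{h_X>0\}$. Then (ii) holds for $h_{\rm b}=c(1-x^\top Px)$ with suitably small $c,\theta>0$.

We write $\Omega=\{h\ge-\theta\}$.

### B. Gradients with arbitrary tie-breaking

A *mode signal* at $x$ is a measurable function $i(\cdot)$ on $[0,T]$ with $\phi(x,s)\in\mathcal R_{i(s)}$. It defines a sensitivity by
$$\dot Q(s)=D_{i(s)}Q(s),\qquad Q(0)=I. \tag{5}$$
These matrices form the Aumann sensitivity of [1, Definition 5].

A *term* is a pair $(g,\tau)$ with $g\in\mathcal G_X$ and $\tau\in[0,T]$, or with $g\in\mathcal G_{\rm b}$ and $\tau=T$. Its value at $x$ is $e^{\gamma_0\tau}g(\phi(x,\tau))$. For $\sigma\ge0$, it is *$\sigma$-active* if this value is at most $h(x)+\sigma$. Let $\mathcal D_\sigma(x)$ be the set of all vectors
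$$\xi=e^{\gamma_0\tau}\nabla g(\phi(x,\tau))\,Q(\tau) \tag{6}$$
obtained from a $\sigma$-active term and a mode signal. Computing one such vector takes one prediction and one adjoint integration.

Our filters never form the set $\mathcal D_\sigma(x)$. They receive one element of it and use the single inequality
$$\xi f(x,u)\ge-\alpha(h(x)). \tag{7}$$

### C. Problem statement

Policies based on (7) are generally discontinuous. A *Krasovskii solution* of a locally bounded field $F$ is an absolutely continuous curve such that, for almost every $t$, the velocity $\dot x(t)$ is a convex combination of limits of $F(y_k)$ with $y_k\to x(t)$. All Carathéodory and Filippov solutions are Krasovskii solutions. If $F$ has linear growth, Krasovskii solutions exist from every point and extend to all $t\ge0$ [20].

**Problem 1** (Section III): What does one arbitrary vector (6) reveal about $h$?

**Problem 2** (Section IV): Which memoryless filters are safe using (7) alone?

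**Problem 3** (Section V): What can be guaranteed with sampling, measurement errors and discontinuous targets?

## III. Non-smooth analysis of the predictive CBF

The later sections use only the following two properties.

**Definition 1 (Admissible barrier).** A continuous function $h$, together with nonempty sets $\mathcal D_\sigma(x)$ of row vectors, is *admissible* with constants $K,\theta>0$ if the following hold, where $\Omega=\{h\ge-\theta\}$.

(P1) On a convex set $Z\supseteq\Omega$ we have $h=p-q$, and $h,p,q$ are $K$-Lipschitz. For each $x\in Z$ and $\xi\in\mathcal D_\sigma(x)$ there is $\zeta$, with $|\xi|,|\zeta|,|\zeta-\xi|\le K$, such that for all $y\in Z$,
$$p(y)\ge p(x)+\zeta(y-x),\qquad q(y)\ge q(x)+(\zeta-\xi)(y-x)-\sigma. \tag{8}$$

(P2) For each $x\in\Omega$ and $\xi\in\mathcal D_0(x)$, the input $\pi_{\rm b}(x)$ lies in $U$ and satisfies (7).

Taking $\sigma=0$ in (8) shows that $p$ and $q$ are convex. In the examples, we specify only $\mathcal D_0$ and set $\mathcal D_\sigma=\mathcal D_0$.

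Let $a_jx=b_j$, with $|a_j|=1$, be the distinct hyperplanes that contain facets of the regions $\mathcal R_i$. They divide $\mathbb R^n$ into closed cells on which $f_{\rm b}$ is affine. Let $c_j$ be the largest norm of the jump of the Jacobian of $f_{\rm b}$ between two cells that share a facet in hyperplane $j$. Put
$$\kappa(x)=\tfrac12\sum_jc_j|a_jx-b_j|,\qquad K_0=\tfrac12\sum_jc_j,\qquad \Lambda=L+K_0 .$$

**Lemma 1.** For each $i$ and $x\in\mathcal R_i$ there is $\zeta$, Borel in $x$ and with $|\zeta|\le K_0$, such that
$$|f_{\rm b}(y)-f_{\rm b}(x)-D_i(y-x)|\le\kappa(y)-\kappa(x)-\zeta(y-x)\quad\forall y. \tag{9}$$

*Proof.* See Appendix A. ∎

This inequality passes from the vector field to its flow. Define
$$\kappa_T(x)=\int_0^Te^{\Lambda(T-s)}\kappa(\phi(x,s))\,ds .$$

**Proposition 1.** For each $x$ and each mode signal at $x$, there is $\zeta_T$ with $|\zeta_T|\le e^{\Lambda T}-e^{LT}$ such that, for all $y$ and all $\tau\in[0,T]$,
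$$|\phi(y,\tau)-\phi(x,\tau)-Q(\tau)(y-x)|\le\kappa_T(y)-\kappa_T(x)-\zeta_T(y-x). \tag{10}$$

*Proof.* See Appendix B. ∎

One convex function therefore controls the linearization error for every prediction time and every tie-breaking, however often the prediction switches.

Let $Z$ be a ball of radius $R_Z$ about the origin that contains $\{h_X\ge-\theta\}$. Let $\ell_1$ and $\ell_2$ bound $|\nabla g|$ and $\|\nabla^2g\|$, for all $g\in\mathcal G_X\cup\mathcal G_{\rm b}$, on the convex hull of $\phi(Z\times[0,T])$.

**Theorem 1 (Admissibility).** Under Assumption 1, the predictive CBF (4) with the gradients (6) is admissible, with
$$K=e^{\gamma_0T}\big(\ell_1e^{\Lambda T}+\ell_2R_Ze^{2LT}\big). \tag{11}$$

*Proof.* *(P1).* Set
$$p(x)=e^{\gamma_0T}\big(\ell_1\kappa_T(x)+\tfrac12\ell_2e^{2LT}|x|^2\big),\qquad q=p-h.$$
Let $\xi\in\mathcal D_\sigma(x)$ come from a term $(g,\tau)$ and a mode signal. Put $\zeta=e^{\gamma_0T}(\ell_1\zeta_T+\ell_2e^{2LT}x^\top)$. The right side of (10) is nonnegative, which gives the first inequality in (8).

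For $y\in Z$, let $z=\phi(y,\tau)-\phi(x,\tau)$, so that $|z|\le e^{LT}|y-x|$. Taylor's theorem and (10) give
$$\begin{aligned}
h(y)&\le e^{\gamma_0\tau}g(\phi(y,\tau))\\
&\le h(x)+\sigma+e^{\gamma_0\tau}\big(\nabla g(\phi(x,\tau))z+\tfrac12\ell_2|z|^2\big)\\
&\le h(x)+\sigma+\xi(y-x)+\big[p(y)-p(x)-\zeta(y-x)\big].
\end{aligned}$$
This is the second inequality in (8).

Since $|\xi|\le e^{\gamma_0T}\ell_1e^{LT}$, we have $|\xi|+|\zeta|\le K$. Applying (8) with $\sigma=0$ at every point shows that $p$ and $q$ are $K$-Lipschitz on $Z$. The value of each term is $K$-Lipschitz on $Z$, and hence so is $h$.

*(P2).* Since $h\le h_X$, Assumption 1(i) gives $\pi_{\rm b}(\Omega)\subseteq U$.

The function $v(s)=f_{\rm b}(\phi(x,s))$ is Lipschitz on $[0,T]$ and equals $D_i\phi(x,s)+d_i$ on $\{s:i(s)=i\}$. Two Lipschitz functions have equal derivatives almost everywhere on a set where they agree. Thus $\dot v=D_{i(s)}v$ almost everywhere, and
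$$Q(\tau)f_{\rm b}(x)=f_{\rm b}(\phi(x,\tau)). \tag{12}$$

Let $x\in\Omega$ and let $(g,\tau)$ be $0$-active. Then $h_{\rm b}(\phi(x,T))\ge-\theta$, so Assumption 1(ii) applies at $\phi(x,T)$.

If the term is terminal, (12) and the positive homogeneity of $\alpha$ give $\xi f_{\rm b}(x)\ge-\alpha(h(x))$.

Otherwise $\tau<T$, because $h_{\rm b}<h_X$ at $\phi(x,T)$. The $C^1$ function $s\mapsto e^{\gamma_0s}g(\phi(x,s))$ attains its minimum over $[0,T]$ at $\tau$, so its derivative there is nonnegative. By (12), this means $\xi f_{\rm b}(x)\ge-\gamma_0h(x)\ge-\alpha(h(x))$. ∎

## IV. Memoryless single-gradient filters

### A. Safety of the segment filter

Let $\pi_{\rm r}$ be a continuous reference controller, and put
$$u_\lambda(x)=\pi_{\rm b}(x)+\lambda(\pi_{\rm r}(x)-\pi_{\rm b}(x)).$$
At each $x\in\Omega$, choose any $\xi(x)\in\mathcal D_0(x)$ and any $\lambda(x)\in[0,1]$ such that
$$u_\mu(x)\in U\quad\text{and}\quad \xi(x)f(x,u_\mu(x))\ge-\alpha(h(x))\qquad\forall\mu\in[0,\lambda(x)]. \tag{13}$$
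By (P2), $\lambda(x)=0$ is always allowed. The *segment filter* takes the largest allowed value. Let $\pi(x)=u_{\lambda(x)}(x)$ on $\Omega$, with arbitrary values in $U$ elsewhere.

**Theorem 2 (Forward invariance).** Let $h$ be admissible and $\pi_{\rm r}$ continuous. For any choices that satisfy (13), every Krasovskii solution of $\dot x=f(x,\pi(x))$ with $h(x(0))\ge0$ obeys
$$\tfrac{d}{dt}h(x(t))\ge-\alpha(h(x(t)))\ \text{ a.e.},\qquad h(x(t))\ge e^{-\gamma t}h(x(0))\quad\forall t\ge0 .$$

*Proof.* Work on the maximal initial interval on which $h(x(t))>-\theta$. At almost every $t$, the functions $x(\cdot)$, $p(x(\cdot))$ and $q(x(\cdot))$ are differentiable and the Krasovskii inclusion holds. Fix such a $t$ and write $x=x(t)$.

After passing to subsequences, we can write $\dot x(t)$ as a finite convex combination
$$\dot x(t)=\sum_i\vartheta_if(x,u_{\lambda_i}(x)),\qquad \lambda_i=\lim_{k\to\infty}\lambda(y_{i,k}),\quad y_{i,k}\to x .$$
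Number the terms so that $\lambda_1$ is the largest. Along a further subsequence, the vectors $\xi(y_{1,k})$ and their companions from (P1) converge to some $\xi$ and $\zeta$. By continuity, these limits satisfy (8) at $x$ with $\sigma=0$.

Apply (13) at $y_{1,k}$ with $\mu=\min\{\lambda_i,\lambda(y_{1,k})\}$ and let $k\to\infty$. This gives
$$\xi f(x,u_{\lambda_i}(x))\ge-\alpha(h(x))\quad\text{for every }i.$$
Hence $\xi\dot x(t)\ge-\alpha(h(x))$.

By (8), both $s\mapsto p(x(s))-\zeta x(s)$ and $s\mapsto q(x(s))-(\zeta-\xi)x(s)$ have a local minimum at $t$. Their derivatives vanish there, so $\frac d{dt}h(x(t))=\xi\dot x(t)$. This proves the differential inequality.

Since $\alpha$ is Lipschitz, comparison gives the exponential bound. In particular, $h$ never reaches $-\theta$, and the interval is all of $[0,\infty)$. ∎

The proof works because the intervals $[0,\lambda_i]$ are nested. When the input chatters, the most permissive nearby gradient certifies all the competing inputs at once.

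**Corollary 1.** Suppose that Assumption 1 holds, $f$ is affine in $u$, and $\pi_{\rm r}$ is continuous. The conclusion of Theorem 2 holds for:

(i) the explicit policy of [1, Section VI], with both gain functions equal to (3), constraints for all $\tau\in[0,T]$, and $\pi_{\rm b}$ applied wherever its program is infeasible;

(ii) when $m=1$, the minimizer of $|u-\pi_{\rm r}(x)|$ over $U$ subject to (7), for one arbitrary $\xi\in\mathcal D_0(x)$.

*Proof.* In (i), the constraint of a $0$-active term, multiplied by $e^{\gamma_0\tau}$, is (7). In (ii), the feasible set is an interval containing $\pi_{\rm b}(x)$. In both cases the output lies on the segment from $\pi_{\rm b}(x)$ to $\pi_{\rm r}(x)$ and satisfies (7). The backup also satisfies (7), so (13) follows by convexity. ∎

In this setting, part (i) removes the Lipschitz hypothesis from the safety result for the explicit policy in [1]. Part (ii) is consistent with the single-gradient violation in [1, Section VII-A]. That simulation is sampled, and it falls back on the reference when its program becomes infeasible.

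**Remark 1.** For control-non-affine systems, the search must stop at the *first* violation. Taking the largest feasible $\lambda$ can be unsafe. Let $U=[0,1]$, $\pi_{\rm b}=0$, $\pi_{\rm r}=1$, $h=\min\{x_1,x_2\}$ and $\gamma_0=0$. Let $f$ interpolate the velocities $(0,0)$, $(-1,0)$, $(0,-1)$ linearly at $u=0,\frac12,1$. Where $h\le0$, the largest feasible input gives velocity $(0,-1)$ if $x_1<x_2$, and $(-1,0)$ if $x_2<x_1$. Thus $x(t)=(-t/2,-t/2)$ is a Filippov solution.

**Remark 2.** Lipschitz continuity of $h$ cannot replace (P1). Choose a measurable $A\subset\mathbb R$ that meets every interval in positive measure and has measure less than $\frac12$ in $[0,1]$. Let $h(x)=\int_0^x(2\cdot\mathbf 1_A-1)\,ds$, $\dot x=u\in[0,1]$, $\pi_{\rm b}=0$, $\pi_{\rm r}=1$ and $\gamma_0=0$. With $\xi=h'$, the segment filter returns $1$ almost everywhere on $A$. So $x(t)=t$ is a Filippov solution, although $h(1)<0$.

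### B. Optimality of the segment filter

Fix distinct constant inputs $u_{\rm b},u_{\rm r}\in U$. For a control-affine system with backup $u_{\rm b}$, inequality (7) has the form
$$a(u-u_{\rm b})+\beta\ge0,\qquad\beta\ge0. \tag{14}$$
A *rule* assigns to each pair $(a,\beta)$ an input $\Pi(a,\beta)\in U$ that satisfies (14). It is *transparent* if it returns $u_{\rm r}$ whenever $u_{\rm r}$ satisfies (14). Euclidean projection and the segment filter $\Pi_{\rm seg}$ are both transparent rules. A rule is *universally safe* if, for every control-affine system (1) and every admissible barrier, no Filippov solution of the closed loop leaves $\{h\ge0\}$.

**Theorem 3 (Optimality).** Let $\Pi$ be a transparent rule.

(i) Suppose some value of $\Pi$ lies off the line through $u_{\rm b}$ and $u_{\rm r}$. Then there are a control-affine continuous PWA system and an admissible barrier, equal to the minimum of two affine functions, for which every Filippov solution enters $\{h<0\}$.

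(ii) The rule $\Pi_{\rm seg}$ is universally safe. If $\Pi$ is universally safe, then
$$|\Pi(a,\beta)-u_{\rm r}|\ge|\Pi_{\rm seg}(a,\beta)-u_{\rm r}|\qquad\forall(a,\beta),$$
with equality only where the two rules agree.

*Proof.* (i) Put $r=u_{\rm r}-u_{\rm b}$, and suppose that $v=\Pi(a,\beta)-u_{\rm b}$ is not a multiple of $r$. Transparency gives $ar<-\beta$, while (14) gives $av\ge-\beta$. For a number $N>\beta$ to be fixed below, choose a row vector $b$ with $br=0$ and $bv=-N$. On $\mathbb R^m\times\mathbb R$, consider
$$h(y,z)=z+\min\{ay,by\},\qquad \dot y=u-u_{\rm b},\qquad \dot z=\beta-\alpha(h(y,z)).$$
This system is continuous and PWA. With the gradients of the active pieces, $h$ is admissible, with $p=0$ and $q=-h$. Inequality (7) becomes (14) with data $(a,\beta)$ or $(b,\beta)$.

Let $S=(a-b)y$. Where $S<0$, the rule gives $\dot y=v$, so $\dot S=av+N>0$. Where $S>0$, transparency gives $\dot y=r$, so $\dot S=ar<0$. Every Filippov solution therefore reaches $S=0$ in finite time and stays there, with
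$$\dot y=(1-\mu)r+\mu v,\qquad \mu=\frac{-ar}{N+av-ar}.$$
As $N\to\infty$, we have $\beta+a\dot y\to\beta+ar<0$. Fix $N$ so that $\beta+a\dot y=-\eta<0$. During sliding, $\dot h=-\alpha(h)-\eta$, so $h$ becomes negative in finite time.

(ii) Theorem 2 gives the first claim. By (i), a universally safe $\Pi$ takes its values on the line. The point $\Pi_{\rm seg}(a,\beta)$ is the unique feasible point of that line closest to $u_{\rm r}$. ∎

If $m\ge2$ and $u_{\rm r}$ is interior to $U$, Euclidean projection falls under (i). Enforcing both gradients on $S=0$ does not help, since it changes the policy only on a null set.

## V. A sampled-data filter for arbitrary targets

Memory removes the restriction in Theorem 3. Let $\delta>0$ be the sampling period and $x_k=x(k\delta)$. At step $k$, the filter receives:

- a measurement $y_k$ with $|y_k-x_k|\le\epsilon$;
- one gradient $\xi_k\in\mathcal D_\sigma(y_k)$ and a value $\hat h_k\in[h(y_k),h(y_k)+\sigma]$;
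- an arbitrary target $u_k^*$, such as the output of a quadratic or mixed-integer program.

It stores one vector $w_{k-1}$, the previous offset from the backup input. The initial value $w_{-1}$ is arbitrary. Fix a rate $R>0$.

**Step 1: Move toward the target.** Let $\tilde w_k$ be the point of the closed ball of radius $R\delta$ about $w_{k-1}$ that is closest to $u_k^*-\pi_{\rm b}(y_k)$.

**Step 2: Retract toward the backup.** Let $\lambda_k$ be the largest $\lambda\in[0,1]$ for which $u=\pi_{\rm b}(y_k)+\lambda\tilde w_k$ satisfies
$$u\in U,\qquad \xi_kf(y_k,u)\ge-\alpha(\hat h_k). \tag{15}$$
If there is no such $\lambda$, set $\lambda_k=0$.

**Step 3: Hold.** Set $w_k=\lambda_k\tilde w_k$ and apply $u_k=\pi_{\rm b}(y_k)+w_k$ for one period.

Step 2 is a scalar piecewise linear search. The retraction may be abrupt, but it can only remove an offset that Step 1 built up slowly.

**Lemma 2.** (i) If $u_k^*$ satisfies (15) and $|u_k^*-\pi_{\rm b}(y_k)-w_{k-1}|\le R\delta$, then $u_k=u_k^*$.

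(ii) For all $k_0\ge0$ and $l\ge1$,
$$\sum_{k=k_0+1}^{k_0+l}|w_k-w_{k-1}|\le|w_{k_0}|+2Rl\delta .$$

*Proof.* In (i), Step 1 reaches the target and $\lambda_k=1$. For (ii), note that $|w_k-\tilde w_k|=|\tilde w_k|-|w_k|$ and $|\tilde w_k|\le|w_{k-1}|+R\delta$. Hence
$$|w_k-w_{k-1}|\le2R\delta+|w_{k-1}|-|w_k|,$$
and the sum telescopes. ∎

Let
$$M=\sup\{|f(x,\pi_{\rm b}(x)+w)|:x\in\Omega,\ |w|\le\Delta\},$$
which is finite under Assumption 1.

**Theorem 4 (Sampled-data safety).** Let $h$ be admissible, $\gamma_0>0$ and $M<\infty$. Let $\rho$ be any positive integer multiple of $\delta$ with $\rho\max\{\gamma,L_1\}\le1$, and put
$$E=K\rho\Big(7M+2L_u\Delta+\frac{(8L_1+\gamma)M+12L_uR}{\gamma_0}\Big)+\frac{8K\epsilon+2\sigma}{\gamma_0\rho}. \tag{16}$$
Suppose that $E+K\epsilon<\theta$ and $h(x_0)\ge0$. Then, for all targets, measurement errors and tie-breakings, and for every $k\ge0$, we have $u_k\in U$ and
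$$h(x(t))\ge(1-\gamma\delta)^kh(x_0)-E\qquad\forall t\in[k\delta,(k+1)\delta]. \tag{17}$$

*Proof.* See Appendix C. ∎

The number $\rho$ enters only the analysis. For $R\ge1$, take the smallest positive multiple of $\delta$ that is at least $\sqrt{(\epsilon+\sigma)/R}$. Then
$$E=O\big(R\delta+\sqrt{R(\epsilon+\sigma)}\big), \tag{18}$$
and the smallness conditions hold once the quantity in parentheses is small. If $h_X$ is the true constraint function minus $E$, then (17) gives exact satisfaction of the true constraint, including between samples.

**Remark 3 (Finite grid).** For the predictive CBF, it suffices to minimize over a uniform grid of $N+1$ times in $[0,T]$. A $0$-active term either has $\tau\in\{0,T\}$ or has zero derivative in $\tau$, and that derivative is Lipschitz. The best grid term is therefore $\sigma$-active with $\sigma=O(N^{-2})$, uniformly on $Z$. We assume throughout that (2) and (5) are integrated exactly.

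**Remark 4 (Lipschitz targets are unchanged).** In Theorem 4, let $\epsilon=\sigma=0$. Suppose that a policy $\pi^*:\Omega\to U$ satisfies (7) for all $\xi\in\mathcal D_0(x)$, and that $\pi^*-\pi_{\rm b}$ is $L_*$-Lipschitz. Take $u_k^*=\pi^*(x_k)$, $R\ge L_*M$ and $w_{-1}=\pi^*(x_0)-\pi_{\rm b}(x_0)$. Lemma 2(i) gives $u_k=\pi^*(x_k)$ for all $k$. Thus the filter reproduces a feasible Lipschitz all-elements policy, and it retains (17) when the target has no regularity.

**Proposition 2 (Sharpness).** Consider $\dot x=u\in[-1,1]^2$, with $h=x_1-|x_2|$, $\pi_{\rm b}=(1,0)$, $\gamma=\gamma_0=\theta=1$ and $\sigma=0$. This barrier is admissible. If $R\ge1$, $R\delta\le1$ and $R\epsilon\le1$, there are targets, measurement errors and an initialization with $h(x(0))=0$ for which Steps 1–3 give
$$\liminf_{k\to\infty}h(x(k\delta))\le-\tfrac1{46}\max\{R\delta,\sqrt{R\epsilon}\}.$$

*Proof.* See Appendix D. ∎

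Hence (18) has the correct order in $\delta$, $\epsilon$ and $R$ over admissible barriers.

## VI. Case study

In this example the constraints are linear, and the non-smoothness comes entirely from the flow. Let
$$\dot x_1=u_1-\min\{|x_2|,1\},\qquad\dot x_2=u_2,\qquad U=[-1,1]^2 .$$
Take $\pi_{\rm b}=(1,0)$, $\pi_{\rm r}=(-1,0)$, $h_X=x_1$, $h_{\rm b}=x_1-2$, $T=\gamma=1$ and $\gamma_0=0$. Only the terminal term is $0$-active, and
$$h=x_1-1-\min\{|x_2|,1\}.$$
The barrier is admissible, with $p=x_1-1+(|x_2|-1)_+$ and $q=|x_2|$. Predictions from $x_2=0$ stay on a region boundary and have a set-valued sensitivity.

For small $x_2\neq0$ with sign $s$, the terminal inequality is $u_1-su_2\ge|x_2|-\alpha(h)$. As the state approaches $(x_1,0)$ with $\frac12<x_1\le1$, the projection of the reference onto this half-plane tends to $(-\frac12,-\frac s2)$. The other inequalities of the all-elements PSF are slack there, since $-\frac12+\frac\tau2>-(x_1+\tau)$.

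The all-elements PSF therefore has the sliding solution $x(t)=(1-t/2,0)$ for $0\le t<1$. Along it, $h=-t/2$, so the state leaves the predictive safe set. On the same line, the segment filter applies $u=(\max\{-1,-\alpha(h)\},0)$ for every choice of sensitivity, and it holds the state at $(1,0)$.

## VII. Conclusions and future work

Under Assumption 1, a predictive filter for a continuous PWA system needs only one prediction time, one constraint gradient and one sensitivity. A transparent memoryless rule is universally safe only if it corrects along the line through the backup input, and the segment filter is the best such rule. One stored vector allows arbitrary targets and, for a discounted barrier, gives an explicit sampled-data bound of sharp order.

The constant (11) can be conservative when there are many switching hyperplanes, so local versions would be useful. We also leave open a sampling rate for the memoryless filter, and the extension to constraints that involve maxima.

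## Appendix

### A. Proof of Lemma 1

Order the cells, and let $C$ be the first one with $x\in C\subseteq\mathcal R_i$. Let $f_C$ and $\kappa_C$ be the affine maps that agree with $f_{\rm b}$ and $\kappa$ on $C$. Put $\zeta=\nabla\kappa_C$. This choice is Borel and satisfies $|\zeta|\le K_0$.

By continuity, we may assume that $y$ lies on no hyperplane. Let $J$ index the hyperplanes that separate $y$ from the interior of $C$. The right side of (9) equals
$$\kappa(y)-\kappa_C(y)=\sum_{j\in J}c_j|a_jy-b_j| .$$
The segment from a generic interior point of $C$ to $y$ crosses exactly these hyperplanes, one at a time. At crossing $j$, the two adjacent affine pieces of $f_{\rm b}$ agree on the hyperplane. Their difference is therefore $z\mapsto v_j(a_jz-b_j)$ with $|v_j|\le c_j$. Summing gives
$$f_{\rm b}(y)-f_C(y)=\sum_{j\in J}v_j(a_jy-b_j),$$
which proves (9). ∎

### B. Proof of Proposition 1

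Let $\zeta(s)$ be given by Lemma 1 at $\phi(x,s)$ with mode $i(s)$. Define
$$\begin{aligned}
r(s)&=\phi(y,s)-\phi(x,s)-Q(s)(y-x),\\
\psi(s)&=\kappa(\phi(y,s))-\kappa(\phi(x,s))-\zeta(s)Q(s)(y-x).
\end{aligned}$$
By (5) and (9), almost everywhere,
$$|\dot r-D_{i(s)}r|\le\psi-\zeta r\le\psi+K_0|r|. \tag{19}$$
Hence $\frac d{ds}|r|\le\Lambda|r|+\psi$. Since $r(0)=0$, an integrating factor gives
$$|r(\tau)|\le B(\tau):=\int_0^\tau e^{\Lambda(\tau-s)}\psi(s)\,ds .$$
This step does not require $\psi\ge0$.

Inequality (19) also gives $\psi\ge-K_0|r|\ge-K_0B$. Thus $\dot B=\Lambda B+\psi\ge LB\ge0$, and $|r(\tau)|\le B(T)$.

Finally, $B(T)$ is the right side of (10) with
$$\zeta_T=\int_0^Te^{\Lambda(T-s)}\zeta(s)Q(s)\,ds .$$
This vector does not depend on $y$. Since $\|Q(s)\|\le e^{Ls}$, its norm is at most $e^{\Lambda T}-e^{LT}$. ∎

### C. Proof of Theorem 4

Write $\rho=j\delta$ and $\omega_k=(1-\gamma\delta)^kh(x_0)$. We prove the following claim.

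*Claim.* If $x(t)\in\Omega$ on $[0,N\delta]$ and $y_k\in\Omega$ for all $k<N$, then
$$h(x_N)\ge\omega_N-E+KM\rho. \tag{20}$$

The theorem follows from the claim by induction. Indeed, (20) gives $h(x_N)>-\theta+K\epsilon$. Since $h$ is $K$-Lipschitz on $\Omega$, the segment from $x_N$ to $y_N$ cannot reach the level $-\theta$. Thus $y_N\in\Omega$ and $u_N\in U$. During the next period, the speed is at most $M$ while the state is in $\Omega$. So $h$ stays at least $\omega_N-E>-\theta$. This proves (17) for $k=N$, and also the hypothesis of the claim for $N+1$.

The claim is immediate for $N=0$. Let $N\ge1$.

*(i) Variation of the velocity.* For $0\le k<N$, both $u_k$ and $\pi_{\rm b}(y_k)$ lie in $U$, so $|w_k|\le\Delta$. Put $v_k=f(x_k,\pi_{\rm b}(x_k)+w_k)$. For this proof only, set $x_k=x_0$ for $k<0$, set $x_k=x_N$ for $k>N$, and set $v_k=0$ for $k\notin\{0,\dots,N-1\}$. Then, for all integers $k$,
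$$|x_{k+1}-x_k|\le M\delta,\qquad|x_{k+1}-x_k-\delta v_k|\le\delta\nu,\qquad\nu:=L_1(M\delta+\epsilon). \tag{21}$$

For $0<k<N$ we have $|v_k-v_{k-1}|\le L_1M\delta+L_u|w_k-w_{k-1}|$. The increments at $k=0$ and $k=N$ are at most $M$. By Lemma 2(ii), any $l$ consecutive increments $|v_k-v_{k-1}|$ sum to at most
$$V_0+V_1l\delta,\qquad V_0=2M+L_u\Delta,\qquad V_1=L_1M+2L_uR. \tag{22}$$

*(ii) An averaged barrier.* Average $p$ over the future and $q$ over the past:
$$G_k=\frac1j\sum_{i=0}^{j-1}p(x_{k+i})-\frac1j\sum_{i=1}^{j}q(x_{k-i}).$$
By (21),
$$|G_k-h(x_k)|\le KM\delta\Big(\frac{j-1}2+\frac{j+1}2\Big)=KM\rho. \tag{23}$$

Fix $0\le k<N$. If Step 2 found no feasible $\lambda$, replace $\xi_k$ in this analysis by an element of $\mathcal D_0(y_k)$. By (P2), the input $u_k$ then satisfies (15) in every case. Let $\zeta_k$ accompany $\xi_k$ in (P1). Moving the base point of (8) from $y_k$ to $x_k$ gives
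$$\begin{aligned}
p(x_{k+j})-p(x_k)&\ge\zeta_k(x_{k+j}-x_k)-2K\epsilon,\\
q(x_{k-j})-q(x_k)&\ge(\xi_k-\zeta_k)(x_k-x_{k-j})-2K\epsilon-\sigma .
\end{aligned}$$
The left sides sum to $j(G_{k+1}-G_k)$. Put $W_k=\sum_{i=k-j+1}^{k+j-1}|v_i-v_{i-1}|$. By (21),
$$|x_{k+j}-x_k-\rho v_k|+|x_k-x_{k-j}-\rho v_k|\le\rho(2\nu+W_k).$$
Therefore
$$G_{k+1}-G_k\ge\delta\Big(\xi_kv_k-2K\nu-KW_k-\frac{4K\epsilon+\sigma}\rho\Big).$$

We have $|v_k-f(y_k,u_k)|\le L_1\epsilon$ and, by (23), $\hat h_k\le G_k+KM\rho+K\epsilon+\sigma$. So (15) gives
$$\xi_kv_k\ge-\alpha(G_k)-\gamma(KM\rho+K\epsilon+\sigma)-KL_1\epsilon .$$
Using $\delta\le\rho$ and $\gamma,L_1\le1/\rho$, we obtain
$$G_{k+1}\ge G_k-\delta\alpha(G_k)-\delta(\eta+KW_k),\qquad \eta:=KM\rho(2L_1+\gamma)+\frac{8K\epsilon+2\sigma}\rho. \tag{24}$$

*(iii) Summing the errors.* Put $\chi=1-\gamma_0\delta\in[0,1)$. The map $s\mapsto s-\delta\alpha(s)$ is nondecreasing and $\chi$-Lipschitz, and it sends $\omega_k$ to $\omega_{k+1}$. Hence (24) implies
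$$(\omega_{k+1}-G_{k+1})_+\le\chi(\omega_k-G_k)_++\delta(\eta+KW_k).$$
Iterating, and using (23) at $k=0$ and $k=N$,
$$\omega_N-h(x_N)\le2KM\rho+\frac\eta{\gamma_0}+K\delta\sum_{k=0}^{N-1}\chi^{N-1-k}W_k. \tag{25}$$

Let $S_l$ be the sum of the last $\min\{l,N\}$ numbers among $W_0,\dots,W_{N-1}$. It involves at most $l+2j$ consecutive increments, each at most $2j$ times. By (22),
$$\delta S_l\le2\rho\big(V_0+V_1(l\delta+2\rho)\big).$$
The sum in (25) equals $\sum_{l\ge1}(1-\chi)\chi^{l-1}S_l$. These weights sum to one, and the mean of $l\delta$ under them is $1/\gamma_0$. Since $\rho\le1/\gamma_0$, we conclude that
$$\omega_N-h(x_N)\le2KM\rho+\frac\eta{\gamma_0}+2K\rho\Big(V_0+\frac{3V_1}{\gamma_0}\Big)=E-KM\rho .$$
This is (20). ∎

### D. Proof of Proposition 2

Use the gradients of the active affine pieces. Property (P1) holds with $p=x_1$, $q=|x_2|$ and $K=\sqrt2$. Property (P2) holds because $\xi f_{\rm b}=1\ge-h$ on $\Omega$.

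Put
$$j=\max\{1,\lfloor\sqrt{\epsilon/R}/\delta\rfloor\},\qquad\rho=j\delta,\qquad a=R\rho^2/23 .$$
Then $\frac12\max\{\delta,\sqrt{\epsilon/R}\}\le\rho\le1/R\le1$. Define
$$z_k=a\cos(\pi k/j),\qquad\mu_k=\frac{z_{k+1}-z_k}\delta,\qquad s_0=0,\qquad s_{k+1}=(1-\delta)s_k-\delta|\mu_k| .$$
These sequences satisfy
$$0<|\mu_k|\le\pi a/\rho,\qquad|\mu_{k+1}-\mu_k|\le\pi^2a\delta/\rho^2,\qquad-\pi a/\rho\le s_k\le0 .$$

Consider the states, measurements and targets
$$x(k\delta)=(s_k+a,\ z_k),\qquad y_k=(s_k+a,\ -a\operatorname{sign}\mu_k),\qquad u_k^*=(-s_k-|\mu_k|,\ \mu_k),$$
with $w_{-1}=u_0^*-\pi_{\rm b}$. We check that they form a run of the filter.

If $j=1$, the measurements are exact. If $j\ge2$, their error is at most $2a\le\epsilon$. We have $h(y_k)=s_k$ and $\xi_k=(1,\operatorname{sign}\mu_k)$, so $\xi_ku_k^*=-\alpha(h(y_k))$. Both entries of $u_k^*$ have modulus at most $\pi a/\rho\le1$. Moreover,
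$$|u_{k+1}^*-u_k^*|\le|s_{k+1}-s_k|+2|\mu_{k+1}-\mu_k|\le(\pi+2\pi^2)\frac{a\delta}{\rho^2}\le R\delta .$$
By Lemma 2(i), $u_k=u_k^*$ for all $k$. These inputs generate the stated states, and $h(x(0))=0$.

The long-run mean of $|\mu_k|$ is $2a/\rho$. Summing the recursion for the bounded sequence $s_k$ shows that its long-run mean is $-2a/\rho$. Since $h(x(k\delta))\le s_k+a\le s_k+a/\rho$,
$$\liminf_{k\to\infty}h(x(k\delta))\le-\frac a\rho=-\frac{R\rho}{23}\le-\frac1{46}\max\{R\delta,\sqrt{R\epsilon}\}.\qquad∎$$
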